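\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PT}{\widetilde{\mathbb{P}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\head}[1]{\medskip\textit{#1}}
\newcommand{\done}{\hfill$\blacksquare$}
\begin{document}

\title{\LARGE The Second-Order Cost of Long Decoding Periods and\\ Late Acknowledgements under a Strict Delay Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stop-feedback code with deadline $L=ld$ can end only at multiples of its decoding period $d$. We let the acknowledgement take effect $r\ge0$ periods after it is issued, and ask how much of the gain in average transmission rate (ATR) survives. We assume a discrete memoryless channel with capacity $C$ and positive dispersion, a payload of at least $\sqrt L$ nats, and an error probability $\epsilon$ between an inverse power of $L$ and a constant below one. Common randomness and stopping at time zero are allowed. As $L\to\infty$, matching bounds show that the gap between the best ATR and $C/(1-\epsilon)$, divided by the gap without feedback, is $\min\{1,\sqrt{l/(l-1)}\,\kappa\}+o(1)$, where
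\[
\kappa=\sin\min\{\arcsin\sqrt\theta+\arcsin\sqrt\rho,\ \pi/2\}.
\]
Here $\theta=r/(l-1)$ measures the latency and $\rho$ is an explicit exponent that measures the period. The converse holds even if the encoder sees every output immediately. On the binary symmetric channel, i.i.d.\ uniform codebooks gain nothing at this order once $\theta$ is bounded away from zero. For $r=0$ and $\log L\ll d\ll\sqrt L$, we also show that the gap is asymptotic to $Cd/(2(1-\epsilon)L)$.
\end{abstract}

\section{Introduction}
A code of fixed length $L$ must back off from capacity to absorb the fluctuation of the channel noise. At a fixed error probability the back-off has order $L^{-1/2}$ and is governed by the channel dispersion $V$ \cite{PPV10}. Variable-length feedback (VLF) codes remove this term, even when the only feedback is one acknowledgement (ACK) that stops the transmitter \cite{PPV11}.

Kim, Sung, and Le-Ngoc \cite{Kim} asked whether the gain survives a strict deadline $L$ when decoding is attempted once every $d$ symbols. For a discrete memoryless channel (DMC), they considered
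\begin{equation}\label{eq:kim}
\max\ \frac{\log M}{\E[\tau]}\quad\text{s.t.}\quad \PP[\widehat W\ne W]\le\epsilon,\quad \tau\le L,
\end{equation}
where $M$ is the number of messages and $\tau$ is the transmission time. The objective is the average transmission rate (ATR). Using i.i.d.\ codebooks, they bounded the gap to capacity by $O(1/L)$ for fixed $d$ and approximated it by $(a_0d+\log(2/\epsilon))/L$, where $a_0$ is the largest single-letter information density. This estimate promises no advantage once $d\gg\sqrt L$, and it comes with no converse. It also assumes that the ACK acts at once, although processing and propagation can take a sizable part of a short deadline.

Chen et al.\ \cite{Chen} obtained a similar achievable penalty, linear in $d$, for codes with a termination symbol. Yavas et al.\ \cite{YKE} derived second-order achievability bounds for a fixed number of freely chosen decoding times. With full feedback and unrestricted stopping, the second-order term is logarithmic, and its coefficient was recently determined \cite{YT,Yavas}. These works have no ACK latency. Non-asymptotic bounds for stop feedback that is noisy and consumes time appear in \cite{Ostman}. Predicting decodability before a transmission ends is studied in \cite{Goktepe}, for a given code and decoder. We know of no matching second-order bounds for \eqref{eq:kim} with a long period or a late ACK.

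This letter provides such bounds for DMCs with $V>0$, in the regime specified in Section~\ref{sec:problem}: the payload is at least $\sqrt L$ nats, $\epsilon$ is bounded away from one and at least polynomially small, and stopping at time zero is allowed. Theorem~2 gives the fraction of the non-feedback gap that remains, as a joint function of period and latency, for a bounded or growing number of attempts. Without latency, it shows that feedback still helps for $d=L^\alpha$ with any $\alpha<1$. With latency proportional to $L$, feedback can still help, but Theorem~3 shows that on the binary symmetric channel (BSC) no receiver obtains this gain from the codebooks of \cite{Kim}. Theorem~4 shows that, without latency and for $\log L\ll d\ll\sqrt L$, the order $d/L$ found in \cite{Kim} cannot be improved, and that the best coefficient is $C/2$ in place of $a_0$. In all these results the ATR is normalized by $1-\epsilon$.

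Logarithms are natural, $x^+=\max\{x,0\}$, and $x^n=(x_1,\dots,x_n)$. For finite random variables, $i(Z;B)=\log(P_{B|Z}(B|Z)/P_B(B))$ is the information density and $I(Z;B)$ is its mean. We write $f\ll g$ for $f=o(g)$.

\section{Problem Statement}\label{sec:problem}
\textit{Channel:} The DMC $P_{Y|X}$ has finite alphabets and no unreachable output. Its capacity is $C$ and its capacity-achieving output law is $P_Y$. Put $i(x;y)=\log(P_{Y|X}(y|x)/P_Y(y))$, extended additively to vectors. Given $X=x$, the variable $i(x;Y)$ has mean $c(x)\le C$ and variance $v(x)$. Let $V$ be the minimum of $\E[v(X)]$ over capacity-achieving input laws, and let $P_X$ attain it. Under $P_X$, $i(X;Y)$ has mean $C$ and variance $V$.

\head{$(l,d,r)$ VLF code:} Let $l\ge2$, $d\ge1$ and $0\le r\le l-1$ be integers, and let $L=ld$. A code consists of the following.
\begin{enumerate}
\item Common randomness $U$, independent of the uniform message $W\in\{1,\dots,M\}$.
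\item Encoders $X_t=f_t(U,W)$ for $1\le t\le L$.
\item A time $\tau\in\{0,d,\dots,L\}$ such that $\{\tau\le t\}$ is determined by $(U,Y^{(t-rd)^+})$ for every $t\ge0$.
\item A decision $\widehat W$, which is a function of $(U,Y^\tau)$.
\end{enumerate}
Thus the receiver commits to stopping $r$ periods ahead, and then decodes using the symbols that were in flight as well. For $r=0$ this is the model of \cite{Kim}, with $\tau=0$ permitted as in \cite{PPV11}. For $r=l-1$, $\tau$ depends on $U$ alone and there is no feedback.

\head{Optimization problem:} Define
\begin{equation}\label{eq:T}
\mathcal T^*=\sup\Big\{\frac{\log M}{\E[\tau]}:\ \PP[\widehat W\ne W]\le\epsilon,\ \log M\ge\sqrt L\Big\},
\qquad \Delta=C-(1-\epsilon)\mathcal T^* .
\end{equation}
The payload condition excludes degenerate codes, such as guessing one bit at time zero when $\epsilon\ge1/2$. We call $C-(1-\epsilon)\log M/\E[\tau]$ the \emph{gap} of a code.

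\head{Asymptotic regime:} All theorems assume a fixed DMC with $V>0$, a fixed constant $A>1$, and
\begin{equation}\label{eq:regime}
L\to\infty,\qquad L^{-A}\le\epsilon\le1-1/A .
\end{equation}
Unless further restricted, $l,d,r,\epsilon$ may vary arbitrarily. Put
\[
p=\min\{\epsilon,L^{-1/2}\},\qquad
\Delta_0=\sqrt{\frac{2V\log(1/p)}{L}},\qquad
\theta=\frac r{l-1},\qquad
\rho=\frac{(\log(d/\sqrt L))^+}{\log(1/p)} .
\]
Both $\theta$ and $\rho$ lie in $[0,1]$. Define
\begin{equation}\label{eq:kappa}
\kappa(\theta,\rho)=\begin{cases}
\sqrt{(1-\theta)\rho}+\sqrt{\theta(1-\rho)},&\theta+\rho\le1,\\
1,&\theta+\rho>1,
\end{cases}
\qquad
\kappa^*=\min\Big\{1,\sqrt{\tfrac l{l-1}}\,\kappa(\theta,\rho)\Big\}.
\end{equation}
The function $\kappa$ is the sine in the abstract, so it is continuous and nondecreasing in each argument.

It suffices to prove each theorem along subsequences on which $\theta$, $\rho$, $1/l$ and $\zeta=\log(1/p)/\log L$ converge. Inside proofs, $\theta,\rho,\zeta$ denote the limits. They satisfy $1/2\le\zeta\le A$ and $\rho\zeta\le1/2$.

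\section{Achievability Analysis}
Our receiver must judge the early noise before it can decode. It could decode a separate early message, but then good early noise could not compensate for bad late noise. We instead use a superposition code \cite{Cover} whose cloud center is known to the receiver. The center should reveal the noise while consuming little information. We build it by repeated soft covering \cite{HanVerdu}, in the following form.

\head{Lemma 1:} Let $(Z,B)$ be finite random variables. Form a list $Z'=(Z_1,\dots,Z_K)$ by placing $Z$ at a uniformly random position and filling the other positions with independent samples from $P_Z$. Then
\[
i(Z';B)=(i(Z;B)-\log K)^++\Xi,\qquad \PP[|\Xi|>t]\le3e^{-t}\quad(t\ge0).
\]

\textit{Proof:} Averaging over the position gives
\[
e^{i(Z';B)}=\frac1K\sum_{j=1}^K\frac{P_{B|Z}(B|Z_j)}{P_B(B)}=\frac{e^{i(Z;B)}}K+H,
\]
where $H\ge0$ and $\E[H]\le1$. Hence $e^\Xi\le1+H$ and $\PP[\Xi>t]\le2e^{-t}$. If $\Xi<-t$, then $i(Z;B)<\log K$, and so $i(Z';B)<-t$. The latter event has probability at most $e^{-t}$.\done

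\medskip
A \emph{layer} of length $m$ is a finite random variable $Z$ such that $Z-X^m-Y^m$ is a Markov chain and $X^m\sim P_X^m$. Independent copies of a layer form a longer layer, and listing a layer as in Lemma~1 gives a layer. Write
\[
J=i(Z;Y^m)-I(Z;Y^m),\qquad N_t=i(X^t;Y^t)-Ct .
\]

\head{Lemma 2:} For every $\eta>0$ there are a layer, of some length $m$, and a number $0<\lambda\le\eta$ such that
\[
\E[(J/\lambda-N_m)^2]\le\eta mV .
\]

\textit{Proof:} To a layer with $\E[JN_m]>0$, assign the pair
\[
\lambda=\frac{\E[JN_m]}{mV},\qquad \chi=\frac{\E[J^2]}{\lambda^2mV}.
\]
Then $\E[(J/\lambda-N_m)^2]=(\chi-1)mV$. Let $\mathcal K$ be the closure in $(0,\infty)^2$ of the set of these pairs. Taking $Z=X$ shows that $(1,1)\in\mathcal K$.

Fix $z>0$, let $G$ be standard normal, and put $\phi=\PP[G<-z]$. Take $k$ independent copies of a layer with pair $(\lambda,\chi)$. Let $J_k$ be the sum of the copies of $J$, and let $\sigma^2=\E[J^2]$. List the resulting layer with
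\[
K=\big\lceil\exp\big(kI(Z;Y^m)-z\sigma\sqrt k\big)\big\rceil .
\]
By Lemma~1, the new information density is $(J_k+z\sigma\sqrt k)^+$ plus a term whose second moment stays bounded as $k\to\infty$.

The vector $(J_k/(\sigma\sqrt k),N_{km}/\sqrt k)$ has bounded fourth moments and converges in law to a centered Gaussian vector $(G,G')$. Moreover, $\E[(G+z)^+G']=(1-\phi)\E[GG']$. The new pair therefore converges to
\begin{equation}\label{eq:map}
((1-\phi)\lambda,\ \omega\chi),\qquad \omega=\frac{\Var[(G+z)^+]}{(1-\phi)^2}.
\end{equation}
By continuity, the map \eqref{eq:map} sends $\mathcal K$ into itself.

Write $(G+z)^+=G+z+F$ with $F=(-G-z)^+$. We have $\E[GF]=-\phi$. Also $\PP[F>t]\le\phi e^{-zt}$, so $\E[F^2]\le2\phi/z^2$. Since $\phi\le1/2$,
\[
\omega\le\frac{1-2\phi+2\phi/z^2}{(1-\phi)^2}\le1+\frac{8\phi}{z^2}.
\]
Applying \eqref{eq:map} to $(1,1)$ a total of $\lceil z/\phi\rceil$ times gives a point of $\mathcal K$ with $\lambda\le e^{-z}$ and $\chi\le\exp(8(z+1)/z^2)$. For large $z$ this point has $\lambda<\eta$ and $\chi<1+\eta$. So does the pair of some actual layer.\done

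\head{Theorem 1:} In the regime \eqref{eq:regime}, $\Delta\le(\kappa^*+o(1))\Delta_0$.

\textit{Proof:} Suppose a code has error probability $\epsilon'\le\epsilon$. As in \cite{PPV11}, use it with probability $(1-\epsilon)/(1-\epsilon')$ and otherwise stop at time zero. This gives
\begin{equation}\label{eq:zero}
(1-\epsilon)\mathcal T^*\ge(1-\epsilon')\log M/\E[\tau].
\end{equation}
Our codes will have $\epsilon'\le p=o(\Delta_0)$.

For $n$ of order $L$, put $b=\sqrt{2Vn\log(1/p)}$. Let $\Sigma$ be a sum of independent, centered, uniformly bounded variables with total variance at most $(s+o(1))Vn$. Bernstein's inequality gives, for fixed $s,x>0$,
\begin{equation}\label{eq:bern}
\PP[|\Sigma|\ge xb]\le p^{x^2/s-o(1)}.
\end{equation}
Fix $0<\delta<1/2$. With $n=L$, \eqref{eq:bern} shows that a fixed-length i.i.d.\ code with threshold decoding carries $CL-(1+\delta)b$ nats with error probability at most $p$. As $\delta$ is arbitrary, $\Delta\le(1+o(1))\Delta_0$.

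It remains to treat $\theta+\rho<1$. Fix $\vartheta\in(\theta,1-\rho)$ and put
\[
u_1=\sqrt{(1-\vartheta)\rho},\qquad u_2=\sqrt{\vartheta(1-\rho)},\qquad
n=L-d\big\lceil\sqrt L\log L/d\big\rceil .
\]
Then $n\sim L-d$ and $\sqrt L\log L\le L-n\le b\,p^{-\rho-o(1)}$. Take the layer of Lemma~2 with $\eta=\delta^2/4$; it does not depend on $L$. Let $k=\lfloor(1-\vartheta)n/m\rfloor$ and $n_1=km$. For large $L$ we have $n_1\le n-rd$.

\head{Codebook:} Take $k$ independent copies of the layer, and list the resulting layer with $K=\lceil\exp(kI(Z;Y^m)-4\lambda b)\rceil$. Call the list $Z'$. Given $Z'$, draw
\[
M=\big\lfloor\exp\big(Cn-(u_1+u_2+8\delta)b\big)\big\rfloor
\]
independent codewords $\mathbf C_j$ from $P_{X^{n_1}|Z'}\times P_X^{L-n_1}$. The common randomness consists of $Z'$ and the codewords.

\head{Encoder:} Send $\mathbf C_W$. Its marginal law is $P_X^L$.

\head{Decoder:} At time $n_1$, compute $J'=i(Z';Y^{n_1})$ and $\widehat N=J'/\lambda-4b$. Set $\tau=n$ if $\widehat N\ge-(u_1+3\delta)b$, and $\tau=L$ otherwise. This respects the latency. At time $\tau$, output the first $j$, if any, with
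\begin{equation}\label{eq:test}
i(\mathbf C_j^\tau;Y^\tau)-J'\ge\log M+\delta b .
\end{equation}

\head{Average length:} The triple $(Z',X^{n_1},Y^{n_1})$ has the law of the listed layer, so we may define $J_k$ and $\Xi$ on the same probability space. By \eqref{eq:bern} and Lemmas 1 and 2, outside an event of probability $p^{4-o(1)}$,
\[
|N_{n_1}|\le2b,\qquad |J_k/\lambda-N_{n_1}|\le\delta b,\qquad|\Xi|\le\log^2L .
\]
In that case $J'=J_k+4\lambda b+O(\log^2L)$. For large $L$ it follows that
\begin{equation}\label{eq:good}
J'\le8\lambda b\le\delta b,\qquad|\widehat N-N_{n_1}|\le2\delta b .
\end{equation}
Under \eqref{eq:good}, $\tau=L$ requires $N_{n_1}\le-(u_1+\delta)b$. Thus $\PP[\tau=L]\le p^{\rho+\delta^2-o(1)}$ by \eqref{eq:bern}, and $\E[\tau]=n+o(b)$.

\head{Error probability:} Condition on $(Z',Y^L)$, which determines $\tau$. For a wrong codeword, $\exp i(\mathbf C_j^\tau;Y^\tau)$ has conditional mean $e^{J'}$. By Markov's inequality, some wrong codeword passes \eqref{eq:test} with probability at most $e^{-\delta b}$.

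Under \eqref{eq:good}, the true codeword fails \eqref{eq:test} only if
\[
N_\tau<-(u_1+u_2+6\delta)b-C(\tau-n).
\]
For $\tau=L$ this has probability $\exp(-\Omega(\log^2L))$. For $\tau=n$ we also know that $N_{n_1}\ge-(u_1+5\delta)b$. Put $s_1=u_1/(1-\vartheta)$ and $s_2=u_2/\vartheta$. Then $0\le s_1\le1\le s_2$ and $s_1u_1+s_2u_2=1$, so
\[
s_1N_{n_1}+s_2(N_n-N_{n_1})=s_2N_n-(s_2-s_1)N_{n_1}\le-(1+\delta)b .
\]
The left side has variance $(1+o(1))Vn$. By \eqref{eq:bern}, this event has probability $o(p)$. The total error probability is therefore at most $p$ for large $L$.

Now \eqref{eq:zero} gives $\Delta\le(\kappa(\vartheta,\rho)+8\delta+o(1))b/n$, and $b/n\sim\sqrt{l/(l-1)}\,\Delta_0$. Let $\delta\downarrow0$ and $\vartheta\downarrow\theta$.\done

\section{Converse Analysis}
Consider any sequence of codes feasible for \eqref{eq:T}. Through the end of Theorem~2, we also allow encoders $X_t=f_t(U,W,Y^{t-1})$; the constraint on $\tau$ is unchanged. For the analysis, let the encoder run until $L$ and repeat a fixed letter afterwards. In this section,
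\[
\gamma=\log M,\qquad n=\gamma/C,\qquad w=\sqrt n\log n,\qquad t_0=\lceil n/\log n\rceil,\qquad \D=\{\widehat W=W\}.
\]
Let $\mathcal F_t=\sigma(U,W,Y^t)$ and
\[
S_t=i(X^t;Y^t),\qquad N_t=S_t-\sum_{j\le t}c(X_j),\qquad R_t=Ct+N_t\ge S_t .
\]
The process $N_t$ is a martingale with bounded increments. Kolmogorov's inequality gives
\begin{equation}\label{eq:kol}
\PP\Big[\max_{t\le T}|N_t|>B\sqrt T\Big]=O(B^{-2}).
\end{equation}

Under an auxiliary law $\QQ$, let the outputs be i.i.d.\ $P_Y$ and independent of $(U,W)$. On $\mathcal F_\tau$ we have $d\PP/d\QQ=e^{S_\tau}$. If an event $\mathcal H$ is determined by $(U,Y^\tau)$, then $\QQ[\D\cap\mathcal H]=\QQ[\mathcal H]/M$. As in the meta-converse of \cite{PPV10}, it follows that for real $t$,
\begin{equation}\label{eq:meta}
\PP[S_\tau\le t]\le e^t,\qquad
\PP[\D\cap\mathcal H\cap\{S_\tau\le\gamma+t\}]\le e^t\,\QQ[\mathcal H].
\end{equation}
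Since $\PP[\D]\ge1/A$, we have $R_\tau\ge\gamma-O(1)$ with probability bounded away from zero. With \eqref{eq:kol} and the payload condition, this yields
\begin{equation}\label{eq:n}
\sqrt L/C\le n\le L+O(\sqrt L).
\end{equation}

Define the \emph{excess} $\Gamma=R_\tau-\gamma\mathbf 1_\D$. Optional stopping and \eqref{eq:meta} give
\begin{equation}\label{eq:excess}
C\,\E[\tau]=\gamma\PP[\D]+\E[\Gamma],\qquad \E[\Gamma^+]\le\E[\Gamma]+2 .
\end{equation}
In particular, every code has gap at least $-O(1/n)=-o(\Delta_0)$. Also, for $0<g=o(n)$,
\begin{equation}\label{eq:gap}
\E[\Gamma]\ge g\,\PP[\D]\quad\Longrightarrow\quad\text{gap}\ge(1-o(1))g/n .
\end{equation}

Call an event \emph{negligible} if its probability decays faster than every power of $n$. The next lemma shows that a successful encoder cannot suppress the dispersion on any long interval, even with feedback.

\head{Lemma 3:} Outside a negligible event, the following hold.
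\begin{enumerate}
\item $|N_t|\le Cw/2$ for all $t\le3n$, and $R_t\ge2\gamma$ for all $t>3n$.
\item If $\D$ occurs and $\tau\le n+w$, then $R_\tau\ge\gamma-\log^2n$, $\tau\ge n-w$, and
\begin{equation}\label{eq:var}
\sum_{j\in\I}v(X_j)\ge V|\I|-2n^{4/5}\quad\text{for every interval }\I\subseteq\{1,\dots,\tau\}.
\end{equation}
\end{enumerate}

\textit{Proof:} Part 1 follows from Azuma's inequality and a union bound. In the situation of part 2, \eqref{eq:meta} and part 1 give, outside a negligible event,
\[
\gamma-\log^2n\le S_\tau\le R_\tau\le\gamma+2Cw .
\]
Hence $\tau\ge n-w$ and $\sum_{j\le\tau}(C-c(X_j))=R_\tau-S_\tau=O(w)$.

The number $V$ is the minimum of $\sum_xP(x)v(x)$ over $P\ge0$ with output law $P_Y$ and $\sum_xP(x)(C-c(x))\le0$. Linear programming duality gives a function $h$ with $P_Y$-mean $V$, and a number $\mu\ge0$, such that
\begin{equation}\label{eq:dual}
v(x)\ge\E[h(Y)|X=x]-\mu(C-c(x))\quad\text{for all }x .
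\end{equation}
Let $\mathcal H$ be the event that $\tau\le2n$ and $\sum_{j\in\I}h(Y_j)<V|\I|-n^{4/5}$ for some interval $\I\subseteq\{1,\dots,\tau\}$. Hoeffding's inequality gives $\QQ[\mathcal H]\le\exp(-\Omega(n^{3/5}))$. By \eqref{eq:meta} with $t=2Cw$, we may exclude $\mathcal H$ at negligible cost. By Azuma's inequality, outside another negligible event, replacing each $h(Y_j)$ by its conditional mean changes every such sum by at most $w$. Summing \eqref{eq:dual} over $\I$ proves \eqref{eq:var}.\done

\medskip
From now on, put $p_n=n^{-\zeta}$ and $b=\sqrt{2Vn\log(1/p_n)}$. Note that $\sqrt n\ll b\ll w$.

\head{Lemma 4:} Fix $0<a<a'$ and suppose that $\E[\Gamma]\le ab\,\PP[\D]$. Then there is $c_0>0$ such that, for large $L$, the event $\mathcal G=\{n-w\le\tau\le n+a'b/C\}$ has probability at least $c_0$, and
\begin{equation}\label{eq:late}
\PP[\D^c,\ \tau>t_0]\le p_n^{1-o(1)}.
\end{equation}
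If $\rho>0$, then $[n-w,n+w]$ contains exactly one multiple $n_0$ of $d$, and
\begin{equation}\label{eq:ext}
Cn_0\le\gamma+a'b,\qquad \PP[\tau>n_0]\le p_n^{\rho-o(1)}.
\end{equation}

\textit{Proof:} We discard the negligible event of Lemma~3 and apply Markov's inequality to $\Gamma^+$, whose mean is at most $ab\,\PP[\D]+2$.

First, $\D\cap\{\Gamma\le(a+a')b/2\}$ has probability bounded away from zero. On this event $\tau\le3n$. By \eqref{eq:kol}, $C\tau\le\gamma+a'b$ there, except with probability $o(1)$. Lemma~3 then gives $\tau\ge n-w$.

Second, $\Gamma\ge Ct_0/2$ on $\D^c\cap\{\tau>t_0\}$, so this event has probability at most $n^{-1/2+o(1)}$. This proves \eqref{eq:late} if $\zeta=1/2$. If $\zeta>1/2$, use $\PP[\D^c]\le\epsilon=p\le p_n^{1-o(1)}$, which follows from \eqref{eq:n}.

Third, let $\rho>0$. Then $d=L^{1/2+\rho\zeta+o(1)}$, so $\min\{d,n\}\ge n^{1/2+\rho\zeta-o(1)}\gg w$. There is thus at most one multiple of $d$ in $[n-w,n+w]$. Since $\PP[\mathcal G]>0$, there is one, and it satisfies $Cn_0\le\gamma+a'b$. On $\{\tau>n_0\}$ we have $\tau\ge n-w+d$ and hence $\Gamma\ge C\min\{d,n\}/2$. This proves \eqref{eq:ext}.\done

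\head{Theorem 2:} In the regime \eqref{eq:regime},
\begin{equation}\label{eq:main}
\mathcal T^*=\frac{C-(\kappa^*+o(1))\Delta_0}{1-\epsilon}.
\end{equation}
The same formula holds if the encoder receives instantaneous full feedback, with the same constraint on $\tau$.

\textit{Proof:} By Theorem~1, only the converse remains. Pass to a subsequence on which $n/(L-d)$ converges. Put $\bar\kappa=\kappa(\theta,\rho)$ if the limit is at most one, and $\bar\kappa=1$ otherwise. If $\bar\kappa=0$, the bound $-o(\Delta_0)$ on the gap suffices. Otherwise we will prove
\begin{equation}\label{eq:goal}
\E[\Gamma]\ge(\bar\kappa-o(1))\,b\,\PP[\D].
\end{equation}
This is enough. Indeed, $b/n=\sqrt{2V\zeta\log n/n}$ decreases in $n$. It is at least $(1-o(1))\sqrt{l/(l-1)}\,\Delta_0$ in the first case, and at least $(1-o(1))\Delta_0$ in the second by \eqref{eq:n}. So \eqref{eq:gap} gives the theorem.

Suppose \eqref{eq:goal} fails. Along a subsequence, Lemma~4 then applies with some $a<a'<\bar\kappa$. We reach a contradiction by exponential tilting, a standard method in moderate deviations; see \cite{AW} for fixed-length coding in this regime.

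\head{Tilting a window:} Let $\sigma$ be a bounded stopping time and $\I=\{\sigma+1,\dots,\sigma+k\}$, where $k/n\to\vartheta>0$. Fix a \emph{shift} $x>0$ and put $s=xb/(Vk)$. At each $j\in\I$, as long as the sum of $v(X_t)$ over earlier times $t\in\I$ is below $Vk$, draw $Y_j$ from the law proportional to $P_{Y|X}(y|X_j)e^{-s\,i(X_j;y)}$ on the same support. Leave all other channel uses unchanged. Call the resulting law $\PT$.

At a tilted step, the increment of $N$ has conditional mean $-sv(X_j)+O(s^2)$. The increment of the log-likelihood ratio has conditional mean $s^2v(X_j)/2+O(s^3)$ and size $O(s)$. Since $s=O(\sqrt{\log n/n})$, Chebyshev's inequality for martingales gives, with $\PT$-probability tending to one,
\begin{align}
N_{\sigma+k}-N_\sigma&=-s\min\Big\{Vk,\sum_{j\in\I}v(X_j)\Big\}+o(b),\label{eq:drift}\\
\log\frac{d\PT}{d\PP}&\le\Big(\frac{x^2}\vartheta+o(1)\Big)\log\frac1{p_n}.\label{eq:cost}
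\end{align}
When \eqref{eq:var} holds for $\I$, the right side of \eqref{eq:drift} is $-xb+o(b)$.

Call $x^2/\vartheta$ the \emph{cost} of the window. Costs of consecutive windows add. By \eqref{eq:cost}, an event of $\PP$-probability at most $p_n^{\beta-o(1)}$ has vanishing $\PT$-probability if $\beta$ exceeds the total cost. If the event is determined before a window starts, the cost of that window can be omitted. In particular, the conclusions of Lemma~3 hold with $\PT$-probability tending to one.

\head{Case $\rho=0$:} Here $l\to\infty$, so $\bar\kappa=\sqrt\theta$ and $rd\ge(\theta-o(1))n$. Choose $a'<x<\sqrt\vartheta<\sqrt\theta$ and $k=\lfloor\vartheta n\rfloor\le rd$. By the latency constraint, $\sigma=(\tau-k)^+$ is a stopping time and $\tau$ is $\mathcal F_\sigma$-measurable. Tilt the $k$ symbols after $\sigma$ with shift $x$.

The joint law of $(\tau,N_\sigma)$ is unchanged, and the cost is below one. On $\mathcal G$ we have $\sigma+k=\tau>t_0$. By \eqref{eq:kol} and \eqref{eq:late}, with $\PT$-probability at least $c_0-o(1)$, both $\mathcal G$ and $\D$ occur and $N_\sigma=o(b)$. Then \eqref{eq:var} and \eqref{eq:drift} give
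\[
R_\tau\le\gamma+(a'-x+o(1))b .
\]
This contradicts the bound $R_\tau\ge\gamma-\log^2n$ of Lemma~3.

\head{Case $\rho>0$:} If $\lim n/(L-d)>1$, then $n_0=L$ and $\PP[\tau>n_0]=0$. In that case replace $(\theta,\rho)$ by $(0,1)$ below. Otherwise, decrease $\theta$ if necessary so that $\theta+\rho\le1$, which does not change $\kappa$. Either way, \eqref{eq:ext} holds, $\kappa(\theta,\rho)=\bar\kappa$, and $k=\min\{rd,\lfloor\theta n\rfloor\}$ satisfies $k/n\to\theta<1$.

Choose $\nu<1$ with $\nu\bar\kappa>a'$. Tilt the windows $(t_0,n_0-k]$ and $(n_0-k,n_0]$ with shifts
\[
x_1=\nu\sqrt{(1-\theta)\rho},\qquad x_2=\nu\sqrt{\theta(1-\rho)} .
\]
If $\theta=0$, the second window is empty. The first window costs $\nu^2\rho<\rho$, and the total cost is at most $\nu^2<1$.

The event $\{\tau>t_0\}$ is unaffected, so its $\PT$-probability is at least $c_0$. By the latency constraint, $\{\tau>n_0\}$ is determined before the second window starts. Its $\PT$-probability therefore vanishes by \eqref{eq:ext}. So does that of the event in \eqref{eq:late}. Hence $\D\cap\{\tau\le n_0\}$ has $\PT$-probability at least $c_0-o(1)$. Except with vanishing probability, Lemma~3 then forces $\tau=n_0$, and \eqref{eq:kol}, \eqref{eq:var} and \eqref{eq:drift} give
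\[
R_\tau\le\gamma+(a'-\nu\bar\kappa+o(1))b .
\]
This again contradicts Lemma~3.\done

\medskip\noindent Remarks:
\begin{enumerate}
\item Taking $r=l-1$ shows that $\Delta_0$ is asymptotically the gap without feedback. So $\kappa^*$ is the fraction of that gap which remains.
\item If $\epsilon\le L^{-1/2}$, the factor $1-\epsilon$ in \eqref{eq:main} is absorbed by the error term, and no stop at time zero is needed.
\item For $0<\theta<1$, $\kappa$ is the largest $u_1+u_2$ subject to $u_1^2/(1-\theta)\le\rho$ and $u_1^2/(1-\theta)+u_2^2/\theta\le1$. The first constraint describes early noise that is too frequent to be met by an extra period. The second describes total noise that is too frequent to be left as an error.
\end{enumerate}

We next show that the codebooks of \cite{Kim} cannot replace those of Theorem~1.

\head{Theorem 3:} Consider the BSC with crossover probability $0<q<1/2$ in the regime \eqref{eq:regime}, with $\theta$ bounded away from zero. Let $U$ consist of an i.i.d.\ uniform codebook and any independent randomization. Every stopping rule and decoder feasible for \eqref{eq:T} has gap at least $(1-o(1))\Delta_0$.

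\textit{Proof:} Otherwise, by \eqref{eq:n} and \eqref{eq:gap}, Lemma~4 applies along a subsequence with $a'<1$. Put $t=\lfloor(1-\theta/4)n\rfloor$. For large $L$ we have $rd\ge\theta n/3$. So $(U,Y^t)$ determines both $\mathcal G$ and the value of $\tau$ on $\mathcal G$.

Let $F$ count the flips in the first $t$ uses. For each $y^t$, the probability $\PP[Y^t=y^t\,|\,U,F=f]$ is an average of $M$ independent terms. Its mean is $2^{-t}$ and its variance is at most $2^{-t}/(M\binom tf)$. The expected $\ell_1$ distance of this conditional law from uniform is therefore at most
\[
\Big(2^t\Big/\Big(M\binom tf\Big)\Big)^{1/2}=e^{-C(n-t)/2+o(n)}\qquad\text{for }|f-qt|\le w .
\]
Other values of $f$ have negligible probability. Thus the joint law of $(U,Y^t)$ and $F$ is within negligible total variation distance of a product law.

For $j\ge t$, $N_j$ is a function of $F$ and the later flips, and those flips are independent of $(U,Y^t,F)$. Fix $a'<x<1$. The moderate deviation estimate for the binomial law gives $\PP[N_j\le-xb]=p_n^{x^2+o(1)}$, uniformly for $|j-n|\le w$. Consequently,
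\[
\PP[\mathcal G,\ N_\tau\le-xb]\ge p_n^{x^2+o(1)}.
\]
On this event $R_\tau\le\gamma-(x-a')b$, so by Lemma~3 decoding fails outside a negligible event. This contradicts \eqref{eq:late}.\done

\medskip
When $\theta$ and $\rho$ both vanish, Theorem~2 gives only $\Delta=o(\Delta_0)$. The next theorem treats short periods in the original stop-feedback model.

\head{Theorem 4:} In the regime \eqref{eq:regime}, with $r=0$ and $\log L\ll d\ll\sqrt L$,
\[
\Delta=(1+o(1))\frac{Cd}{2L}.
\]

\textit{Proof:} For achievability, use the i.i.d.\ threshold code of \cite{PPV11,Kim}. It stops at the first attempt at which some codeword has information density at least $g$, or else at $L$. Take $M=\lfloor pe^g/L^2\rfloor$ and $g\in[g_0-\sqrt L,g_0]$, where $g_0=CL-\sqrt L\log L$. The error probability is at most $LMe^{-g}+\PP[S_L<g_0]\le2p/L$. Let $\tau_g\ge\tau$ be the first attempt at which $S_t\ge g$, capped at $L$. Wald's identity gives
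\[
C\,\E[\tau]\le g+\E[(S_{\tau_g}-g)^+].
\]

Following Lorden \cite{Lorden}, we average the overshoot over $g$. Since $d\gg\log L$, Hoeffding's inequality shows that, with probability $1-o(1)$, all $l$ increments of $S$ over a period are at most $(1+o(1))Cd$. As a function of $g$, the overshoot is then a sawtooth of slope $-1$ whose teeth have at most that width. Its average over an interval of length $\sqrt L\gg d$ is at most $(1+o(1))Cd/2$. On every path the overshoot is $O(d)$. So some $g$ has expected overshoot at most $(1+o(1))Cd/2$. As $g-\log M=O(\log L)=o(d)$, \eqref{eq:zero} gives the upper bound.

For the converse, put $d'=\min\{d,(d/\sqrt L+1/\log L)\sqrt n\}$. By \eqref{eq:n}, $1\ll d'\ll\sqrt n$ and $d'/n\ge(1-o(1))d/L$. By \eqref{eq:gap}, it suffices to show that $\E[\Gamma]\ge(1/2-o(1))Cd'\,\PP[\D]$. We may assume $\E[\Gamma]\le Cd'\,\PP[\D]$. Then \eqref{eq:late} gives $\PP[\tau>t_0]\le\PP[\D]+o(1)$.

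Fix $0<x<1$ and a large constant $B$. By \eqref{eq:kol}, \eqref{eq:meta} and Lemma~3, except with probability $O(B^{-2})+o(1)$, the event $\D\cap\{\Gamma\le xCd'\}$ implies
\[
|\tau-n|\le B\sqrt n,\qquad
\Sigma:=\sum_{t_0<j\le n}v(X_j)\ge Vn/2,\qquad
R_\tau-\gamma\in[-\sqrt{d'},\,xCd'] .
\]
Condition on $\mathcal F_{t_0}$. With stop feedback, this fixes the whole input sequence, $\Sigma$, and whether $\tau>t_0$. Suppose $\Sigma\ge Vn/2$. For $|t-n|\le B\sqrt n$, the Berry--Esseen theorem shows that the distribution function of $R_t$ is within $O(n^{-1/2})$ of the normal one with mean $Ct+N_{t_0}$ and variance $\Sigma$. This range contains $O(1+\sqrt n/d)$ multiples of $d$, so these errors sum to $o(1)$.

The values of a normal density of variance $\Sigma$ on a lattice of span $Cd$ sum to at most $1/(Cd)+O(n^{-1/2})$. So the conditional probability that $R_t-\gamma\in[-\sqrt{d'},xCd']$ at one of these attempts is at most $x+o(1)$. Average over $\{\tau>t_0\}$ and let $B\to\infty$ to obtain
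\[
\PP[\D,\ \Gamma\le xCd']\le x\,\PP[\D]+o(1).
\]
Integrating over $x\in(0,1)$ gives $\E[\Gamma^+]\ge(1/2-o(1))Cd'\,\PP[\D]$. Now \eqref{eq:excess} completes the proof.\done

\section{Illustrative Results}
First fix $\epsilon$ and take $r=0$. For the BSC with $q=0.11$ used in \cite{Kim}, $a_0\approx0.577$ and $C/2\approx0.173$ nats. In the range of Theorem~4, the coefficient of $d/L$ can therefore be reduced by a factor of about $3.3$, and no further. For $d$ of order $L^\alpha$ with $1/2<\alpha<1$, the penalty is no longer linear in $d$. Here $\rho\to2\alpha-1$, and Theorem~2 gives
\[
\Delta\sim\sqrt{(2\alpha-1)V\log L/L}.
\]
If the latency is instead a limiting fraction $\theta$ of the deadline, feedback improves the leading term of the gap exactly when $\theta<2(1-\alpha)$.

Next fix the number of attempts $l$ and take $\epsilon=L^{-2}$, so that $\rho\to1/4$. Table~\ref{tab} lists the limits of $\Delta/\Delta_0$, which are the same for every DMC with $V>0$. Without latency, two attempts already remove about $29\%$ of the gap. With one period of latency, five attempts are needed for any gain at this order. For i.i.d.\ uniform codebooks on the BSC, every entry in the last two rows would be one.

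\begin{table}[h]
\centering
\caption{Limit of $\Delta/\Delta_0$ for $\epsilon=L^{-2}$}\label{tab}
\begin{tabular}{c|ccccc}
 & $l=2$ & $l=4$ & $l=5$ & $l=8$ & $l=16$\\\hline
$r=0$ & 0.707 & 0.577 & 0.559 & 0.535 & 0.516\\
$r=1$ & 1 & 1 & 0.968 & 0.845 & 0.730\\
$r=2$ & -- & 1 & 1 & 0.947 & 0.807
\end{tabular}
\end{table}

These values are asymptotic. The layers of Lemma~2 are very long, and we make no claim about their performance at practical block lengths.

\section{Conclusions}
In the regime of Section~\ref{sec:problem}, we determined the fraction of the non-feedback gap that a VLF code must pay for a long decoding period and a late ACK. The two effects combine through \eqref{eq:kappa}, and full feedback to the encoder does not lower the result. On the BSC, i.i.d.\ uniform codebooks lose the whole gain once the latency is proportional to the deadline. Without latency, the linear period penalty of \cite{Kim} has the right order for $\log L\ll d\ll\sqrt L$, with optimal coefficient $C/2$. We have not determined the leading term of the gap in the remaining cases where $\theta$ and $\rho$ both vanish, such as a short period with a growing but sublinear latency.

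\end{document}
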